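# How Tight Can a Black-Box Bound on the Log Marginal Likelihood Be? Near-Matching Rates for Matérn Gaussian Process Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how tight a lower bound on the log marginal likelihood of Gaussian process regression can be if it uses $s$ kernel evaluations and must hold for every positive semi-definite kernel. Tightness is measured on well-specified Matérn-$\nu$ regression with fixed hyperparameters and $n$ quasi-uniform inputs in $[0,1]^d$, for $s$ between $n$ and a small multiple of $n^2$. When $\nu\le d/2$, coming within one nat takes $\Theta(n^2)$ evaluations, as many as the conjugate gradient lower bound uses. In that case the sparse variational bound is also optimal up to a constant once it has at least $\sqrt n$ inducing points. With $n^\theta$ inducing points, $0<\theta<1$, and either $\theta<1/2$ or $\nu>d/2$, we construct a polynomially tighter bound from the same number of evaluations. We count kernel evaluations rather than arithmetic. Bounds that hold only with high probability, or only for a particular kernel, are not covered.

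## 1 Introduction

The hyperparameters of a large Gaussian process model are often chosen by maximising a lower bound on the log marginal likelihood (LML). Sparse variational regression (SGPR; Titsias, 2009) with $m$ inducing points evaluates the kernel $O(nm)$ times. The conjugate gradient lower bound (CGLB) of Artemev, Burt and van der Wilk (2021) can make the error in the quadratic term of the LML as small as desired, but it reads the whole kernel matrix. Both bounds see the kernel only through its values, and both hold for every kernel. We ask what the best such bound is for each number of evaluations.

We answer this for Matérn regression. No choice of evaluations gives a gap below an explicit rate $\Gamma$, even if the choice is adaptive, depends on the observations and uses points outside the training set. A new bound attains $\Gamma$ up to logarithms. The limit already applies to the quadratic term alone, which is the term CGLB handles with conjugate gradients. For the Matérn-3/2 kernel used by Artemev et al., a gap of one nat costs $n^{1+o(1)}$ evaluations when $d=1$, $n^{8/5+o(1)}$ when $d=2$, and $\Theta(n^2)$ when $d\ge3$.

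Our starting point is Appendix A of Artemev et al., which optimises each term of the LML over all matrices consistent with a given Nyström approximation and trace. We allow the information itself to be arbitrary. Titsias (2025), Bui et al. (2025) and Bui and Titsias (2025) have since tightened the log-determinant term at the cost of SGPR. They keep its quadratic term, and Section 6 shows that they therefore keep its rate. The lower bounds of Burt et al. (2020) concern the sparse variational family only. Sao (2026) studies certificates for log-determinants based on traces of powers.

Cesa-Bianchi et al. (2015) and Fernández et al. (2019) give lower bounds on kernel evaluations for ridge regression. Their results cover algorithms that may fail, but use specially constructed matrices. Ours needs the stronger requirement of guaranteed validity, and holds on an ordinary Matérn problem with typical data. Stochastic estimates (Cortinovis and Toni, 2026) and approximations whose guarantees use properties of the kernel (Schäfer et al., 2021) fall outside our model.

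Two classical ideas enter the proofs. Hiding bump functions where an algorithm has not looked is standard in information-based complexity (Novak, 1988). Here the perturbed kernel must also stay positive semi-definite, and this constraint shapes the rate. The new bound uses a sparse grid approximation of the kernel (Smolyak, 1963; Griebel and Harbrecht, 2014), to which we add an error certificate valid for every kernel.

## 2 Background

This section fixes notation, recalls the existing bounds and states our assumptions.

### 2.1 Gaussian Process Regression

Let $k$ be a positive semi-definite (PSD) kernel on $\mathbb R^d$ with reproducing kernel Hilbert space $\mathcal H$. Given inputs $X=(x_i)_{i=1}^n$ and noise variance $\sigma^2>0$, put $K_{ff}=(k(x_i,x_{i'}))$ and $K=K_{ff}+\sigma^2I$. The LML is
$$\mathcal L(k,y)=-\tfrac n2\log2\pi-\tfrac12y^\top K^{-1}y-\tfrac12\log|K|.$$

Unmarked norms are Euclidean, $\mathcal H$ or operator norms. We write $\|\cdot\|_F$ for the Hilbert–Schmidt norm and $\|\cdot\|_*$ for the nuclear norm.

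Define $\Phi u=\sum_iu_ik(\cdot,x_i)$, so that $\Phi^*f=f(X)$. With $v=K^{-1}y$, the posterior mean and covariance operator are
$$\bar f=\Phi v,\qquad \Sigma=I-\Phi K^{-1}\Phi^*=(I+\sigma^{-2}\Phi\Phi^*)^{-1}.$$
Expanding squares gives, for $f,\xi\in\mathcal H$,
$$\Psi(f):=\|f\|^2+\sigma^{-2}\|y-f(X)\|^2=y^\top K^{-1}y+\|f-\bar f\|^2+\sigma^{-2}\|(f-\bar f)(X)\|^2,\tag{1}$$
$$\langle\xi,\Sigma\xi\rangle=\sup_{f\ne0}\frac{\langle\xi,f\rangle^2}{\|f\|^2+\sigma^{-2}\|f(X)\|^2}=\|\Sigma\xi\|^2+\sigma^2\|K^{-1}\xi(X)\|^2.\tag{2}$$

### 2.2 Sparse and Conjugate Gradient Bounds

For inducing points $Z$, let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{k(\cdot,z):z\in Z\}$. Put $R=\Phi^*(I-\Pi)\Phi$ and $Q=K-R$.

SGPR bounds the log-determinant by $\log|Q|+\sigma^{-2}\operatorname{tr}R$. It bounds the quadratic term by $y^\top Q^{-1}y$, which is the minimum of $\Psi$ over the range of $\Pi$. CGLB sharpens both bounds, the second by multiplying vectors by $K$.

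### 2.3 The Matérn Model

We measure tightness under the following assumption.

**Assumption A.** The kernel is Matérn with smoothness $\nu>0$. The dimension and all hyperparameters, including $\sigma^2$, are fixed. The inputs lie in $[0,1]^d$, with fill distance at most $C_Xn^{-1/d}$ and separation at least $n^{-1/d}/C_X$. The observations are $y\sim\mathcal N(0,K)$.

The constants $c$, $C$ and those implicit in $\lesssim$ and $\asymp$ may depend on these fixed quantities, and $n$ is always sufficiently large. Write
$$t=\nu+\frac d2,\qquad\alpha=1+\frac{2\nu}d,\qquad\lambda_m=nm^{-\alpha},\qquad w_m=\min(1,\lambda_m),\qquad N=n^{1/\alpha}.$$
One may think of $\lambda_m$ as the $m$th eigenvalue of $K_{ff}$, and of $N$ as the effective dimension.

The space $\mathcal H$ is the Sobolev space $H^t(\mathbb R^d)$. Its inner product is $\langle\xi,f\rangle=\int f\,\Lambda\xi$, where $\Lambda$ is a Fourier multiplier with symbol $c(1+\sum_ac_a\omega_a^2)^t$ and all $c_a>0$. We use two standard results.

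**Proposition 1** (Arcangéli et al., 2007). Under Assumption A, every $f\in\mathcal H$ satisfies
$$\|f\|_{L^2([0,1]^d)}\lesssim n^{-1/2}\|f(X)\|+n^{-\alpha/2}\|f\|.$$

**Proposition 2** (Dupont and Scott, 1980, with Sobolev embedding). On a cube $\omega$ of side $h$, each $f\in H^t(\omega)$ is uniformly within $Ch^\nu|f|_{H^t(\omega)}$ of a polynomial of degree less than $\lceil t\rceil$.

Here $|\cdot|_{H^t}$ is the Sobolev–Slobodeckij seminorm. For cubes with bounded overlap, $\sum_\omega|f|^2_{H^t(\omega)}\lesssim\|f\|^2$.

## 3 The Best Lower Bound on the Log Marginal Likelihood

We state the main results here and prove them in the next two sections.

A *valid bound* is a procedure that receives $X,y,\sigma^2$, evaluates an unknown kernel $k'$ at pairs of points of $\mathbb R^d$, and returns a number at most $\mathcal L(k',y)$ whenever $k'$ is PSD. It may be adaptive, use unlimited computation, and be tuned to Assumption A. If it is randomised, it must be valid for every seed. Its *gap* is $\mathcal L(k,y)$ minus its output on the Matérn kernel $k$. SGPR and CGLB are valid bounds.

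Given a budget $s$, call a pair of positive reals $(m,M)$ *admissible* if $m\le\sqrt s$ and $s/m\le M\le n$. Define
$$\gamma(m,M)=\Big(\frac{mw_m\,M^3\lambda_M}{s}\Big)^{1/2},\qquad\Gamma=\max_{(m,M)\text{ admissible}}\min\{m\lambda_m,\ \gamma(m,M)\}.\tag{3}$$

**Theorem 1.** Under Assumption A there is $c>0$ such that the following holds for each $n\le s\le cn^2$. With probability at least $0.99$ over $y$, every valid bound that makes at most $s$ evaluations has gap at least $c\Gamma$. The same is true of valid upper bounds on $y^\top K^{-1}y$ alone.

**Theorem 2.** Under Assumption A, for each $n\le s\le cn^2$, there is a deterministic valid bound with expected gap $O(\Gamma\log^4n)$. It makes $O(s\log n)$ evaluations, at pairs that do not depend on $y$. Its error in the log-determinant term is $O(ns^{(1-\alpha)/2}\log n)$.

The maximum in (3) is computed in Appendix A, with the following result.

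**Lemma 1.** Let $n\le s\le n^2$ and $m_*=(n^{\alpha-2}s)^{1/(2\alpha-1)}$. Then
$$\Gamma=\begin{cases}n\max\{s/n,\ m_*\}^{1-\alpha},&\alpha\le2,\\[2pt]\min\big\{n(s/n)^{1-\alpha},\ nm_*^{1-\alpha},\ n^2s^{-\alpha/2},\ (Nn^{4-\alpha}/s)^{1/2}\big\},&2<\alpha\le3,\\[2pt]ns^{1-\alpha/2}/\max\{s/n,\ N\},&\alpha>3.\end{cases}$$
In all cases $ns^{(1-\alpha)/2}\le\Gamma<n$. Some maximiser satisfies $m\max(1,\lambda_m)\le M$ and $m\ge n^{\varepsilon}$, where $\varepsilon>0$ depends only on $\alpha$.

## 4 Limits on Any Valid Bound

We construct a second kernel that agrees with $k$ on every evaluated pair and has a smaller LML.

### 4.1 An Indistinguishable Kernel

In this subsection $k$ is any PSD kernel. Fix the set of evaluated pairs. Two functions $g,b$ are *linked* if $g(x)b(x')\ne0$ for some evaluated pair $\{x,x'\}$, taken in either order.

Let $G:\mathbb R^m\to\mathcal H$ and $B:\mathbb R^M\to\mathcal H$ have columns $g_j$ and $b_i$. Put $G_X=\Phi^*G$, $B_X=\Phi^*B$ and
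$$p=G_X^\top v,\qquad q=B_X^\top v,\qquad Y=B_X^\top K^{-1}G_X.$$

**Lemma 2.** Let $A\in\mathbb R^{m\times M}$ have $A_{ji}=0$ whenever $g_j$ and $b_i$ are linked. Let $S_{ii'}=(A^\top G^*GA)_{ii'}$ if $b_i$ and $b_{i'}$ are linked, and $S_{ii'}=0$ otherwise. Put $F=AY$ and suppose that
$$\|B^*GA\|\le\tfrac12,\qquad\|F\|\le\tfrac12,\qquad\|S\|\le\tfrac18.$$
Then some PSD kernel $k'$ agrees with $k$ on all evaluated pairs, and its matrix $K'=K'_{ff}+\sigma^2I$ satisfies
$$\log|K'|\ge\log|K|-4\|F\|_*-2\sigma^{-2}M\|S\|\|B_X\|^2,\tag{4}$$
$$y^\top K'^{-1}y\ge y^\top K^{-1}y+2p^\top a-\langle Ga,\Sigma Ga\rangle-\|S\|\|q+Ya\|^2,\tag{5}$$
where $a=(I-F)^{-1}Aq$.

*Proof.* Let $T=GAB^*$, and write $g(x)$ and $b(x)$ for the vectors of function values at $x$. Define
$$k'(x,x')=\langle(I-T)k(\cdot,x),(I-T)k(\cdot,x')\rangle-b(x)^\top Sb(x').$$
Expanding,
$$(k'-k)(x,x')=-g(x)^\top Ab(x')-g(x')^\top Ab(x)+b(x)^\top(A^\top G^*GA-S)b(x').$$
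All three terms vanish on evaluated pairs. For any $f\in\mathcal H$,
$$\|(I-T)f\|\ge\|B\|^{-1}\|(I-B^*GA)B^*f\|\ge\tfrac12\|B\|^{-1}\|B^*f\|.$$
This step needs a normalisation, which we add to the hypotheses of the lemma: **$\|B\|\le1$**. It holds in our only application. Then $\|(I-T)f\|^2\ge\frac14\|B^*f\|^2$, and $\|S\|\le\frac18$ shows that $k'$ is PSD.

*Log-determinant term.* Define maps into $\mathcal H\oplus\mathbb R^n$ by $\Xi u=(\Phi u,\sigma u)$ and $\Xi_1u=((I-T)\Phi u,\sigma u)$. Then
$$\Xi^*\Xi=K,\qquad\Xi^*\Xi_1=K-G_XAB_X^\top,\qquad K_1:=\Xi_1^*\Xi_1=K'+B_XSB_X^\top.$$
Projecting onto the range of $\Xi$ gives $K_1\succeq\Xi_1^*\Xi K^{-1}\Xi^*\Xi_1$. Hence
$$|K_1|\ge|K|\det(I-K^{-1}G_XAB_X^\top)^2=|K|\det(I-F)^2.$$
For $|z|\le\frac12$ we have $\log|1-z|\ge-2|z|$. The moduli of the eigenvalues of $F$ sum to at most $\|F\|_*$, so $\log|K_1|\ge\log|K|-4\|F\|_*$.

Next, $K_1\succeq\sigma^2I+\frac14B_XB_X^\top$. The matrix $K_1^{-1/2}B_XSB_X^\top K_1^{-1/2}$ therefore has at most $M$ non-zero eigenvalues, each of modulus at most $\|S\|\min(4,\sigma^{-2}\|B_X\|^2)\le\frac12$. Applying the same scalar inequality gives (4).

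*Quadratic term.* Take $u=v+K^{-1}G_Xa$. Then $B_X^\top u=q+Ya$ and $A(q+Ya)=a$, so $T\Phi u=Ga$. With $\pi=a^\top G_X^\top K^{-1}G_Xa$,
$$2u^\top y-u^\top Ku=y^\top K^{-1}y-\pi,$$
$$u^\top(K-K')u=2(p^\top a+\pi)-\|Ga\|^2+(q+Ya)^\top S(q+Ya).$$
Add these identities. Since $y^\top K'^{-1}y\ge2u^\top y-u^\top K'u$ and $\|Ga\|^2-\pi=\langle Ga,\Sigma Ga\rangle$, we obtain (5). ∎

### 4.2 Bump Functions

We return to Assumption A. The next lemma supplies both $G$ and $B$, at different scales.

**Lemma 3.** Fix $\varepsilon>0$. There is $c_0>0$ such that, for every $d$th power $m$ with $n^\varepsilon\le m\le c_0n$, there are smooth functions $g_1,\dots,g_m$ with disjoint supports and the following properties.

1. $\|G\|\le1$ and $\|G_X\|^2\lesssim\lambda_m$.
2. $|\langle Ga,f\rangle|\lesssim\|a\|\big(\lambda_m^{-1/2}\|f(X)\|+(m/n)^{\alpha/2}\|f\|\big)$ for all $a$ and $f$.
3. $\langle Ga,\Sigma Ga\rangle\lesssim(w_m/\lambda_m)\|a\|^2$ for all $a$.
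4. $g_j(X)^\top K^{-1}g_j(X)\asymp w_m$ for every $j$.
5. With probability at least $0.995$, the vector $p=G_X^\top v$ has $\|p\|^2\lesssim mw_m$, and at least half of its entries have $|p_j|\gtrsim\sqrt{w_m}$. We call these entries *large*.

*Proof.* Choose an integer $\kappa\ge\alpha d/(2\varepsilon)$ and a non-zero $\psi=\partial_1^\kappa\psi_0$ with $\psi_0\in C_c^\infty((0,1)^d)$. Divide $[\frac14,\frac34]^d$ into $m$ equal cubes with lower corners $z_j$, and put
$$g_j(x)=c\,m^{-\nu/d}\psi\big(2m^{1/d}(x-z_j)\big).$$

(1) Disjointness of the supports gives $\|Ga\|_{H^u}\lesssim m^{(u-t)/d}\|a\|$ for integers $u\ge0$. Interpolation extends this to all real $u\ge0$. Choose $c$ so that $\|G\|\le1$. By scaling, $\|g_j\|\gtrsim1$. Each cube contains $O(n/m)$ inputs and $g_j^2\lesssim m^{1-\alpha}$, which bounds $\|G_X\|$.

(2) Let $\chi$ be smooth, supported in $(0,1)^d$ and equal to one near $[\frac14,\frac34]^d$. With $\xi=Ga$,
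$$|\langle\xi,f\rangle|\lesssim\|\Lambda\xi\|_{L^2}\|f\|_{L^2([0,1]^d)}+\|(1-\chi)\Lambda\xi\|_{L^2}\|f\|.$$
Here $\|\Lambda\xi\|_{L^2}\lesssim\|\xi\|_{H^{2t}}\lesssim m^{\alpha/2}\|a\|$, so Proposition 1 bounds the first term as required. Away from the origin, the convolution kernel of $\Lambda$ is smooth, and all its derivatives decrease rapidly at infinity (Stein, 1993, Chapter VI). Integrating by parts $\kappa$ times gives
$$\|(1-\chi)\Lambda\xi\|_{L^2}\lesssim m^{-\kappa/d}\|a\|\le n^{-\alpha/2}\|a\|.$$

(3) Since $(m/n)^\alpha\le1/\lambda_m$, part 2 and equation (2) give the bound $C\|a\|^2/\lambda_m$. Also $\Sigma\preceq I$, and $\min(1,1/\lambda_m)=w_m/\lambda_m$.

(4) By equation (1), the quantity equals $\min_f\{\|f\|^2+\sigma^{-2}\|(g_j-f)(X)\|^2\}$. The choices $f=0$ and $f=g_j$ give the upper bound. For the lower bound, we may suppose $\|f\|<\|g_j\|/2$, since otherwise $\|f\|^2\gtrsim1$. Then $\langle g_j,g_j-f\rangle\gtrsim1$ and $\|g_j-f\|\le\frac32$. If $c_0$ is small, part 2 forces $\|(g_j-f)(X)\|^2\gtrsim\lambda_m$.

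(5) Each $p_j$ is a centred Gaussian whose variance is the quantity in part 4. Apply Markov's inequality to $\|p\|^2$ and to the number of entries smaller in modulus than a small multiple of $\sqrt{w_m}$. ∎

### 4.3 Proof of Theorem 1

*Scales.* Start from the maximiser in Lemma 1. Decrease $M$ and increase $m$ by constant factors so that both are $d$th powers, $M\le c_0n$ and $mM\ge32s$. Since $m\lesssim\sqrt s$, also $m\le c_0n$ when $s\le cn^2$. Both scales exceed a fixed power of $n$, and
$$\min\{m\lambda_m,\gamma(m,M)\}\asymp\Gamma,\qquad m\max(1,\lambda_m)\lesssim M.$$
The second relation gives $M\gtrsim\max(m,N)$, so $w_M\asymp\lambda_M\lesssim w_m$.

Let $G$ and $B$ come from Lemma 3 at scales $m$ and $M$. In particular $\|B\|\le1$. We work on the event that part 5 holds for both $p$ and $q$. This event has probability at least $0.99$ and does not involve the evaluations.

*The perturbation.* Fix any set of at most $s$ evaluated pairs. The supports within each family are disjoint, so at most $2s$ pairs $(g_j,b_i)$ are linked, and at most $2s$ ordered pairs $(b_i,b_{i'})$ are linked. Call $i$ *heavy* if $b_i$ is linked to more than $32s/M$ of the $b_{i'}$. At most $M/16$ indices are heavy.

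Set $A_{ji}=0$ if $i$ is heavy or if $g_j$ and $b_i$ are linked. Otherwise set $A_{ji}=\eta\operatorname{sgn}(p_jq_i)$. Here $\eta>0$ is defined by
$$\tau:=\eta\,mM\sqrt{w_m\lambda_M}=\delta\min\{m\lambda_m,\gamma(m,M)\},$$
where $\delta$ is a small constant. No implicit constant below depends on $\delta$. We have $\|A\|\le\|A\|_F\le\eta\sqrt{mM}$, and the inequality $\tau\le\delta\gamma$ is equivalent to
$$\eta^2ms/M\le\delta^2.\tag{6}$$

*Hypotheses of Lemma 2.* Entries of $S$ have modulus at most $\eta^2m$. Heavy rows vanish, and the other rows have at most $32s/M$ non-zero entries. Thus
$$\|S\|\le32\eta^2ms/M\le32\delta^2.$$
Parts 1 and 2 of Lemma 3 give $\|B^*G\|\lesssim\sqrt{\lambda_M/\lambda_m}$. Part 3 and equation (2) give $\|K^{-1}G_X\|\lesssim\lambda_m^{-1/2}$, so $\|Y\|\lesssim\sqrt{\lambda_M/\lambda_m}$ as well. Finally, $\tau\le\delta m\lambda_m$ implies
$$\|A\|\sqrt{\frac{\lambda_M}{\lambda_m}}\le\frac{\tau}{\sqrt{mMw_m\lambda_m}}\le\delta\sqrt{\frac{m\max(1,\lambda_m)}M}\lesssim\delta.$$
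So Lemma 2 applies for small $\delta$. Moreover, $\|F\|\lesssim\delta$, $\|a\|\le2\|A\|\|q\|$ and $\|q+Ya\|\lesssim\|q\|$.

*The gain.* At least $mM/4$ pairs $(j,i)$ have both $p_j$ and $q_i$ large. Links remove at most $mM/16$ of them, and heavy indices remove at most another $mM/16$. Hence $p^\top Aq\ge c_1\tau$ for a constant $c_1>0$. Since $a=Aq+Fa$ and $\|p\|\|A\|\|q\|\lesssim\tau$,
$$p^\top a\ge(c_1-C\delta)\tau.$$

*The losses.* By part 3 of Lemma 3,
$$\langle Ga,\Sigma Ga\rangle\lesssim\frac{w_m}{\lambda_m}\,\eta^2mM^2\lambda_M=\frac{\tau^2}{m\lambda_m}\le\delta\tau.$$
By (6), $\eta s/M\le\delta\sqrt{s/(mM)}\le\delta$. The terms involving $S$ in (4) and (5) are therefore at most a constant times
$$\|S\|M\lambda_M\lesssim\eta^2ms\lambda_M=\tau\,\frac{\eta s}M\sqrt{\frac{\lambda_M}{w_m}}\lesssim\delta\tau.$$
Part 4 and $K^{-2}\preceq\sigma^{-2}K^{-1}$ give $\|K^{-1}G_X\|_F^2\lesssim mw_m$, so
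$$\|F\|_*\le\|A\|_F\|B_X\|\|K^{-1}G_X\|_F\lesssim\tau/\sqrt M.$$

Choose $\delta$ small and then $n$ large. Replacing $k$ by $k'$ raises the quadratic term by at least $c_1\tau$, and lowers the log-determinant by at most $c_1\tau/2$. Thus $\mathcal L(k',y)\le\mathcal L(k,y)-c_1\tau/4$, with $\tau\asymp\delta\Gamma$.

Apply this to the pairs that a valid bound evaluates on $k$, for any fixed seed. On $k'$ it receives the same answers and returns the same number, which must be at most $\mathcal L(k',y)$. The same argument applies to the quadratic term alone. ∎

**Remark.** The difference $k'-k$ is infinitely differentiable and has finite rank. Requiring validity only for kernels as smooth as $k$ would not avoid the theorem.

## 5 A Bound That Attains the Rate

We split the kernel into scales, evaluate the interactions that the budget allows, and bound the others by the Cauchy–Schwarz inequality. Validity will use only that $k$ is PSD. The Matérn assumption enters when we estimate the gap.

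### 5.1 The Evaluations

Let $\chi$ be smooth and supported in $(-1,1)^d$, with integer translates summing to one. Define
$$I_0f(x)=\sum_{z\in\mathbb Z^d}\chi(x-z)\,P_zf(x),$$
where $P_zf$ is the tensor Lagrange interpolant of $f$ on $z+\{0,\dots,\lceil t\rceil-1\}^d$. Let $I_\ell$ be its rescaling to the level-$\ell$ grid $2^{-\ell}\mathbb Z^d$. This operator is local, interpolates on its grid, and reproduces polynomials of degree less than $\lceil t\rceil$.

Put $M_\ell=2^{\ell d}$ and choose $J$ with $M_J\le n<M_{J+1}$. Set
$$\Delta_0=I_0,\qquad\Delta_\ell=I_\ell-I_{\ell-1}\quad(0<\ell<J),\qquad\Delta_J=\mathrm{Id}-I_{J-1}.$$
Extend $k$ bilinearly to finite combinations of point evaluations. Let $\delta_i^\ell$ be the functional $f\mapsto(\Delta_\ell f)(x_i)$, and define $K^{j\ell}_{ii'}=k(\delta_i^j,\delta_{i'}^\ell)$. Then $K_{ff}=\sum_{j,\ell}K^{j\ell}$.

Let $L$ be the largest level with $M_L\lambda_{M_L}>\Gamma$. By Lemma 1 it exists, and
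$$M_L<\sqrt s,\qquad M_L\lambda_{M_L}\lesssim\Gamma.$$
In particular $L<J$. Let $Z$ be the level-$L$ nodes in a fixed cube containing all nodes needed to interpolate on $[0,1]^d$.

The auxiliary parameter of our bound is a combination $\mu$ of evaluations on $Z$. It plays the role of the vector $v$ in CGLB. With $\mu^j=\mu\circ\Delta_j$ we have $\mu=\sum_{j\le L}\mu^j$. All the functionals $\delta_i^\ell$ and $\mu^\ell$ use points from one set $W_\ell$ of size $O(M_\ell)$: the level-$\ell$ nodes in a fixed bounded region, together with $X$ when $\ell=J$.

Call $(j,\ell)$ *near* if $M_jM_\ell\le s$, and *far* otherwise. We make two kinds of evaluation.

- For each near pair, evaluate $k$ on $W_j\times W_\ell$. Summing geometric series, this costs $O(s\log n)$.
- For each $\ell$, divide $[0,1]^d$ into $n_\ell$ equal cubes, where $n_\ell$ is the least power of $2^d$ that is at least $\max(1,M_\ell^2/s)$. Compute the corresponding diagonal blocks of $K^{\ell\ell}$. Since $n_\ell\le M_\ell$, each block involves $O(M_\ell/n_\ell)$ points. The cost is $O(s)$ per level.

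Let $D_\ell$ be $n_\ell$ times the block-diagonal part of $K^{\ell\ell}$. For every PSD kernel, Cauchy–Schwarz gives $K^{\ell\ell}\preceq D_\ell$.

Let $\zeta$ be a fixed smooth, compactly supported function equal to one on the cube containing $Z$. Take $\Pi$ and $R$ as in Section 2.2.

**Lemma 4.** Under Assumption A, for $\ell\le J$ and $j\le L$,
$$\operatorname{tr}K^{\ell\ell}\lesssim M_\ell\lambda_{M_\ell},\qquad\|K^{\ell\ell}\|\lesssim\lambda_{M_\ell},\qquad\operatorname{tr}R\lesssim M_L\lambda_{M_L},\qquad\|R\|\lesssim\lambda_{M_L},$$
and $\|\zeta\Delta_j\|_F^2\lesssim M_j$ as an operator on $\mathcal H$. These estimates hold for any choice of $L<J$.

*Proof.* Let $\omega$ be a level-$\ell$ grid cube and $\omega'$ a fixed dilate of it. Proposition 2 and polynomial reproduction give
$$\sup_\omega|f-I_\ell f|\lesssim2^{-\ell\nu}|f|_{H^t(\omega')}.$$
Each functional $f\mapsto(f-I_\ell f)(x_i)$ therefore has squared norm $O(M_\ell^{1-\alpha})$. Each cube holds $O(n/M_\ell)$ inputs, so summing over cubes also gives $\|(f-I_\ell f)(X)\|^2\lesssim\lambda_{M_\ell}\|f\|^2$. These two estimates prove the claims for $K^{\ell\ell}$, using $\|f\|_\infty\lesssim\|f\|$ at level zero. They prove the claims for $R$ because $f=(I-\Pi)f$ implies $I_Lf=0$ on $[0,1]^d$.

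The same argument shows that derivatives of order $i$ of $\Delta_jf$ are pointwise $O(2^{j(i-\nu)}\|f\|)$. Sum their squares over an orthonormal basis $\{e\}$ of $\mathcal H$ and integrate over the support of $\zeta$. This gives
$$\sum_e\|\zeta\Delta_je\|_{H^i}^2\lesssim2^{2j(i-\nu)}\qquad\text{for }i=0\text{ and }i=\lceil t\rceil.$$
Hölder's inequality extends this to $i=t$, where the right side is $M_j$. ∎

### 5.2 The Log-Determinant Term

The evaluations determine
$$\tilde K=\sum_{\text{near}}K^{j\ell},\qquad\epsilon=\sum_{\text{far}}\big(\operatorname{tr}K^{jj}\operatorname{tr}K^{\ell\ell}\big)^{1/2}.$$
Let $\tilde K_+$ be the positive part of the symmetric matrix $\tilde K$, and put
$$U_{\det}=\log|\sigma^2I+\tilde K_+|+\sigma^{-2}\epsilon.$$

**Lemma 5.** For every PSD kernel, $0\le U_{\det}-\log|K|\le2\sigma^{-2}\epsilon$. Under Assumption A, $\epsilon\lesssim ns^{(1-\alpha)/2}\log n$.

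*Proof.* Each $K^{j\ell}$ is a product of two operators whose squared Hilbert–Schmidt norms are $\operatorname{tr}K^{jj}$ and $\operatorname{tr}K^{\ell\ell}$. Hence $\|K_{ff}-\tilde K\|_*\le\epsilon$. By the Lidskii–Mirsky inequality, the ordered spectra of $K_{ff}$ and $\tilde K$ differ by at most $\epsilon$ in $\ell^1$. The function $x\mapsto\log(\sigma^2+x_+)$ is $\sigma^{-2}$-Lipschitz, which proves the first claim.

By Lemma 4, $\epsilon\lesssim n\sum_{\text{far}}(M_jM_\ell)^{(1-\alpha)/2}$. For each $j$, the sum over $\ell$ is geometric and is $O(s^{(1-\alpha)/2})$. ∎

### 5.3 The Quadratic Term

In this subsection all sums are restricted to $j\le L$. Define
$$\rho_j=k(\mu^j,\mu^j)^{1/2},\qquad r_i=y_i-\sum_{\text{near}}k(\mu^j,\delta_i^\ell),$$
$$\Omega(u)=\sum_{\text{far}}\rho_j(u^\top D_\ell u)^{1/2},\qquad\beta=\sum_{\text{far}}\rho_j\|D_\ell\|^{1/2},$$
and
$$U(\mu)=k(\mu,\mu)+\sigma^{-2}\big(\|r\|^2+2\Omega(r)+\beta^2\big).$$
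Since $M_L^2\le s$, the evaluations determine $U(\mu)$ for every $\mu$.

**Lemma 6.** For every PSD kernel and every $\mu$, $U(\mu)\ge y^\top K^{-1}y$. Under Assumption A,
$$\mathbb E\big[\inf_\mu U(\mu)-y^\top K^{-1}y\big]\lesssim\Gamma\log^4n.$$

*Proof.* Let $f=k(\mu,\cdot)$. Then $y-f(X)=r-e$, where $e_i=\sum_{\text{far}}k(\mu^j,\delta_i^\ell)$. Cauchy–Schwarz and $K^{\ell\ell}\preceq D_\ell$ give
$$|u^\top e|\le\Omega(u)\le\beta\|u\|\quad\text{for all }u,$$
so $\|e\|\le\beta$. Expanding $\|r-e\|^2$ yields
$$0\le U(\mu)-\Psi(f)\le\sigma^{-2}\big(4\Omega(r)+\beta^2\big).$$
Together with (1), this proves validity.

The function $\Omega$ is a seminorm and $r=\sigma^2v+(\bar f-f)(X)+e$. Hence $\Omega(r)\le\sigma^2\Omega(v)+\beta\|(\bar f-f)(X)\|+\beta^2$. Using (1) again,
$$U(\mu)-y^\top K^{-1}y\lesssim\|f-\bar f\|^2+\|(f-\bar f)(X)\|^2+\Omega(v)+\beta^2.\tag{7}$$
To bound the infimum, we may take $\mu$ such that $f=\Pi\bar f$. Recall that $v\sim\mathcal N(0,K^{-1})$.

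*Approximation error.* The first two terms of (7) are $v^\top Rv$ and $\|Rv\|^2$. Since $R\preceq K$, their expectations are at most $\sigma^{-2}\operatorname{tr}R$ and $\operatorname{tr}R$. Both are $O(\Gamma)$.

*Size of each scale.* We claim that
$$\mathbb E\rho_j^2\lesssim M_jw_{M_j}.\tag{8}$$
Note that $\rho_j=\|(\zeta\Delta_j)^*f\|$. The covariance of $f$ is $\Pi\Phi K^{-1}\Phi^*\Pi\preceq I$, so Lemma 4 gives $\mathbb E\rho_j^2\lesssim M_j$. On the other hand, $\|(\zeta\Delta_j)^*\bar f\|^2=v^\top K^{jj}v$, and the covariance of $\bar f-f$ has norm at most $\sigma^{-2}\|R\|$. Therefore
$$\mathbb E\rho_j^2\lesssim\operatorname{tr}K^{jj}+\|R\|\|\zeta\Delta_j\|_F^2\lesssim M_j\lambda_{M_j}.$$
These two estimates prove (8).

*Unevaluated interactions.* For a far pair, $(m,M)=(M_j,M_\ell)$ is admissible and $m\lambda_m>\Gamma$. The definition (3) then forces $\gamma(m,M)\le\Gamma$, and likewise $\gamma(m,n)\le\Gamma$. Since $M>\sqrt s$, we have $n_\ell\asymp M^2/s$. Lemma 4 and (8) give
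$$\mathbb E\rho_j^2\cdot\operatorname{tr}D_\ell\lesssim\gamma(m,M)^2,\qquad\mathbb E\rho_j^2\cdot\|D_\ell\|\lesssim\gamma(m,M)^2/M.$$
There are $O(\log^2n)$ pairs, so the first estimate and Cauchy–Schwarz give $\mathbb E\,\Omega(v)\lesssim\Gamma\log^2n$.

For fixed $m$, the ratio $\gamma(m,M)^2/M$ is a power of $M$, so it is largest at an endpoint of $[s/m,n]$. At $M=n$ it is at most $\Gamma^2/n\le\Gamma$. At $M=s/m$ it equals $w_mM\lambda_M\le ns^{(1-\alpha)/2}\le\Gamma$. Minkowski's inequality now gives $\mathbb E\beta^2\lesssim\Gamma\log^4n$. ∎

*Proof of Theorem 2.* Return $-\frac n2\log2\pi-\frac12\inf_\mu U(\mu)-\frac12U_{\det}$, and apply Lemmas 1, 5 and 6. ∎

## 6 Comparison with Existing Bounds

Artemev et al. train with at most one nat of slack from the quadratic term. We first find what a gap of that size costs.

**Corollary 1.** Under Assumption A, let $s_1$ be the fewest evaluations with which a valid bound has gap at most one with probability at least $\frac12$. Then:

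| Smoothness | $s_1$ |
|---|---|
| $\nu\le d/2$ | $\Theta(n^2)$ |
| $d/2<\nu\le d$ | $n^{4d/(2\nu+d)+o(1)}$ |
| $d<\nu\le(1+\sqrt2)d/2$ | $n^{4\nu d/(4\nu^2-d^2)+o(1)}$ |
| $\nu>(1+\sqrt2)d/2$ | $n^{1+o(1)}$ |

*Proof.* If $\alpha\le2$ and $s=\delta n^2$, then $\Gamma=n^{2-\alpha}\delta^{1-\alpha}$. Theorem 1 rules out a small constant $\delta$, and reading the whole matrix gives gap zero.

For $\alpha>2$, the rate $\Gamma$ is a minimum of monomials decreasing in $s$. Theorems 1 and 2, with Markov's inequality, place $s_1$ within logarithmic factors of the solution of $\Gamma=1$, provided that solution is at least $n$. It is $n^{4/\alpha}$ for $\alpha\le3$, and $n^{1/\alpha+1/(\alpha-2)}$ for $\alpha>3$.

The last exponent falls below one at $\alpha=2+\sqrt2$. Beyond that point, Theorem 2 with $s=n$ suffices. At least $n$ evaluations are always needed, because an unevaluated $k(x_i,x_i)$ could be arbitrarily large. ∎

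We next compare with SGPR at an equal number of evaluations.

**Corollary 2.** Under Assumption A, the following hold.

1. Let $\nu\le d/2$ and $\sqrt n\le m\le cn$. SGPR with at most $m$ inducing points on a grid has expected gap $O(nm^{-2\nu/d})$. With probability at least $0.99$, every valid bound with as many evaluations has gap $\Omega(nm^{-2\nu/d})$.
2. Let $m\asymp n^\theta$ with $0<\theta<1$. With probability at least $0.99$, every bound that combines $y^\top Q^{-1}y$ with an upper bound on $\log|K|$ has gap $\Omega(nm^{-2\nu/d})$, wherever its $m$ inducing points lie. If $\theta<1/2$ or $\nu>d/2$, some valid bound with at most $nm$ evaluations has expected gap smaller than this by a power of $n$.

Part 2 covers SGPR and the variational bounds of Titsias (2025), Bui et al. (2025) and Bui and Titsias (2025).

*Proof.* (1) We have $\log|Q|\le\log|K|$ and $\mathbb E\,y^\top(Q^{-1}-K^{-1})y=\operatorname{tr}(Q^{-1}R)$. The expected gap of SGPR is therefore at most $\sigma^{-2}\operatorname{tr}R$, which is $O(m\lambda_m)$ by Lemma 4. For $s\asymp nm$ and $m\ge\sqrt n$ we have $m_*\lesssim m$, so $\Gamma\asymp m\lambda_m$. Now apply Theorem 1.

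(2) Use Lemma 3 at a scale $m'\asymp m$ with $m'\ge4m$. For any $Z$ of size $m$, at least $m'/4$ bumps vanish on $Z$ and have large $p_j$. Let $a$ equal $p$ on these indices and zero elsewhere. Every $f$ in the range of $\Pi$ satisfies $\langle Ga,\bar f-f\rangle=\|a\|^2$. By (1), (2) and Lemma 3,
$$y^\top Q^{-1}y-y^\top K^{-1}y\ge\frac{\|a\|^4}{\langle Ga,\Sigma Ga\rangle}\gtrsim m\lambda_m.$$

At $s=nm$, Lemma 1 gives
$$\frac{\Gamma}{m\lambda_m}\le\begin{cases}(m/n)^{\alpha/2-1},&\alpha>2,\\(m^2/n)^{(\alpha-1)^2/(2\alpha-1)},&\alpha\le2.\end{cases}$$
Under the stated conditions this is a negative power of $n$. Applying Theorem 2 with $s=nm/(C\log n)$ loses only logarithmic factors. ∎

## 7 Conclusion

For Matérn regression with quasi-uniform inputs, the rate $\Gamma$ describes, up to logarithms, the tightest bound that is valid for all kernels. When $\nu\le d/2$, a constant gap requires a number of evaluations of the same order as reading the whole matrix, as CGLB does. For these kernels SGPR already has the best rate at budgets from $n^{3/2}$ upwards. For smoother kernels, or polynomially smaller budgets, multilevel evaluations give a better rate than inducing points.

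The results are asymptotic, with constants that depend on $d$, and we report no experiments. Theorem 1 also bounds running time from below. Theorem 2 makes no claim about running time, and we leave open whether $\Gamma$ can be attained with nearly $s$ arithmetic operations.

## Appendix A: Proof of Lemma 1

Write $b=s/n$, so that $m$ ranges over $[b,\sqrt s]$.

**The case $\alpha\le3$.** The factor $M^3\lambda_M$ is non-decreasing, so we may take $M=n$. With $D=n^{4-\alpha}/s$, we must maximise the smaller of
$$(mD)^{1/2}\qquad\text{and}\qquad\min\{m\lambda_m,\ (m\lambda_mD)^{1/2}\}.$$
The first function increases, the second decreases, and they cross at $\min(m_*,N)$. The inequality $m_*\le\sqrt s$ is equivalent to $n^{\alpha-2}\le s^{\alpha-3/2}$. It holds at $s=n$ and at $s=n^2$, and hence in between.

The maximiser is thus $m=\max\{b,\min(m_*,N)\}$. The maximum is the smaller of the crossing value and the value of the decreasing function at $b$:
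$$\Gamma=\min\{nb^{1-\alpha},\ nm_*^{1-\alpha},\ n^2s^{-\alpha/2},\ (ND)^{1/2}\}.$$
The four terms are each at least $ns^{(1-\alpha)/2}$. This follows, in order, from $b\le\sqrt s$, $m_*\le\sqrt s$, $\sqrt s\le n$ and $b^{2-\alpha}\le N$. The last of these uses $2-\alpha\le1/\alpha$.

Since $m_*\ge n^{(\alpha-1)/(2\alpha-1)}$, we have $\Gamma<n$ and $m\ge n^\varepsilon$. Also $m\max(1,\lambda_m)\le n=M$.

**Simplification for $\alpha\le2$.** The third term equals the first multiplied by $(n/b)^{1-\alpha/2}\ge1$. If $m_*\le N$, the fourth term is at least the second. If $m_*>N$, then $D<N$, so $b>n^{3-\alpha-1/\alpha}\ge N$. Then $b\lambda_b\le N$, and the fourth term is at least the third. Only the first two terms remain.

**The case $\alpha>3$.** Now $M=s/m$ is optimal, and
$$\gamma(m,s/m)=\big(ns^{2-\alpha}m^{\alpha-2}w_m\big)^{1/2}.$$
This increases up to $m=N$ and equals $ns^{1-\alpha/2}/m$ afterwards. Its maximum on $[b,\sqrt s]$ is at $m=\max(b,N)\le\sqrt s$. There
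$$\gamma=m\lambda_m\,(m^2/s)^{\alpha/2-1}\le m\lambda_m,$$
so this value is $\Gamma$. The remaining claims follow from $N\le m\le\sqrt s\le M$. ∎
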